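# Constrained Interpolation from a Convex Subset of Hilbert Space, One Hyperplane at a Time

Claude

*Autonomous unpublished manuscript*

Let $C$ be a closed convex set in a real Hilbert space $X$, let $A$ be a bounded linear map of $X$ into a finite-dimensional Hilbert space, and suppose that $K:=C\cap A^{-1}(b)$ is nonempty. Deutsch, Li, and Ward proved that $P_K(x)$ has the form $P_C(x+A^*y)$ for every $x$ exactly when $\{C,A^{-1}(b)\}$ has the strong property CHIP. They showed that this happens if $C$ is a polyhedron or $b\in\operatorname{ri}A(C)$, and that the formula always holds once $C$ is replaced by its smallest closed convex extremal subset containing $K$. We give a short, self-contained proof of all these assertions. The three existence statements come from one argument, in which the interpolation conditions are removed one at a time by the intermediate value theorem. No separation theorem, duality theorem, compactness argument, or form of Farkas' lemma is used.

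## 1. INTRODUCTION

Throughout, $X$ and $Y$ are real Hilbert spaces with $\dim Y<\infty$, the operator $A\colon X\to Y$ is bounded and linear, $b\in Y$, the set $C\subset X$ is closed and convex, and

$$K:=C\cap A^{-1}(b)\neq\emptyset .$$

The constrained interpolation problem asks for the point $P_K(x)$ of $K$ nearest to a given $x\in X$. One says that $C$ has the *perturbation property* if each $x\in X$ admits a $y\in Y$ with

$$P_K(x)=P_C(x+A^*y).$$

The main theorem of Deutsch, Li, and Ward [7] (see also [6, Chapter 10]) has three parts.

* **(I)** The perturbation property is equivalent to the strong property CHIP for $\{C,A^{-1}(b)\}$. The admissible vectors $y$ are exactly the solutions of $AP_C(x+A^*y)=b$ [7, Theorem 3.2].
* **(II)** The property holds if $C$ is a polyhedron, or if $b\in\operatorname{ri}A(C)$ [7, Theorems 3.6 and 3.12].
* **(III)** The smallest closed convex extremal subset $C_b$ of $C$ containing $K$ always has the property [7, Theorem 4.5].

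Part (I) is a translation into the language of dual cones, and our proof of it only condenses the original one. The difficulty lies in (II) and (III), where $y$ must be shown to exist. In [7] this takes the calculus of dual cones, the Robinson–Ursescu theorem, two separation arguments, a closedness theorem for sums of cones, and the description of the dual cones of a polyhedron.

The shortest alternative known to us is convex duality, as in [3]. The admissible $y$ are the subgradients at $b$ of the function

$$w\mapsto\inf\{\tfrac12\|c-x\|^2 \mid c\in C,\ Ac=w\},$$

and a subgradient exists when $b\in\operatorname{ri}A(C)$ by [14, Theorem 23.4]. This is brief, but it hands the existence question over to the quoted theorem, which rests on separation. Polyhedra then need a second tool, such as Farkas' lemma, and (III) needs the relation $b\in\operatorname{ri}A(C_b)$. Multipliers can also be obtained by penalization and a compactness argument (cf. [10]). The recent extension of (I) to proximal maps in finite dimensions [11] takes its sufficient conditions from the calculus of normal cones.

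Our proof starts from the observation that perturbations add, so that it is enough to remove *one* scalar condition. It is simpler than the proofs above in three respects:

1. The unknown is a single real number, and the intermediate value theorem supplies it.
2. One lemma and one iteration serve for polyhedra, for $b\in\operatorname{ri}A(C)$, and for $C_b$.
3. Nothing is quoted from convex analysis except the existence and uniqueness of nearest points, which is needed even to state the theorem.

Section 2 treats a single condition. Parts (I) and (II) are proved in Section 3, and (III) in Section 4. In Section 5 we recover Farkas' lemma as a consequence.

We now fix notation. The *dual cone* of $S\subset X$ is $S^0:=\{z\in X\mid\langle z,s\rangle\leqslant0\text{ for all }s\in S\}$. A *polyhedron* is the solution set of finitely many inequalities $\langle u_j,\cdot\rangle\leqslant\gamma_j$. We write $\operatorname{ri}$ for the interior relative to the affine hull, and $\mathcal R$, $\mathcal N$ for range and nullspace. The following facts are classical.

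**THEOREM 1.1.** *Let $D\subset X$ be nonempty, closed, and convex, and let $z,v\in X$.*

(1) *A point $p\in D$ equals $P_D(z)$ if and only if $z-p\in(D-p)^0$.*

(2) *$P_D$ is continuous.*

(3) *$P_D(z+v)$ minimizes $\|d-z\|^2-2\langle v,d\rangle$ over $d\in D$.*

*Proof.* For $d\in D$, the convex quadratic $s\mapsto\|z-p-s(d-p)\|^2$ attains its minimum over $[0,1]$ at $0$ exactly when $\langle z-p,d-p\rangle\leqslant0$. This gives (1). If $p=P_D(z)$ and $q=P_D(w)$, adding $\langle z-p,q-p\rangle\leqslant0$ and $\langle w-q,p-q\rangle\leqslant0$ yields $\|p-q\|^2\leqslant\langle z-w,p-q\rangle$. Hence $\|p-q\|\leqslant\|z-w\|$, which gives (2). The function in (3) differs from $\|d-z-v\|^2$ by a constant. ∎

## 2. HYPERPLANE SECTIONS

All of the analysis in our proof is contained in the next lemma.

**LEMMA 2.1.** *Let $h:=\langle a,\cdot\rangle-\beta$ with $a\in X$ and $\beta\in\mathbb R$, and let $D$ be a closed convex set that meets $H:=h^{-1}(0)$. Assume that*

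(1) *$h$ vanishes identically on $D$ or takes both signs on $D$; or*

(2) *$D$ is a polyhedron.*

*Then for each $z\in X$ there is $t\in\mathbb R$ such that $P_{D\cap H}(z)=P_D(z+ta)$.*

*Proof.* Put $p_t:=P_D(z+ta)$. By Theorem 1.1(3),

$$\|p_t-z\|^2-2t\,h(p_t)\leqslant\|d-z\|^2-2t\,h(d)\qquad\text{for all } d\in D. \tag{2.1.1}$$

If $h(p_t)=0$ for some $t$, then (2.1.1) with $d\in D\cap H$ shows that $p_t=P_{D\cap H}(z)$, and we are done.

Suppose instead that the continuous function $t\mapsto h(p_t)$ has no zero. It then has constant sign. Replacing $(a,\beta)$ by $(-a,-\beta)$ if necessary, we may assume that it is negative. Dropping the first term of (2.1.1) gives

$$h(d)-\frac{\|d-z\|^2}{2t}\leqslant h(p_t)<0\qquad\text{for all } d\in D,\ t>0. \tag{2.1.2}$$

Letting $t\to\infty$, we find that $h\leqslant0$ on $D$. Since $h(p_0)<0$, this rules out (1).

Hence $D$ is given by finitely many inequalities $\langle u_j,\cdot\rangle\leqslant\gamma_j$. There is an infinite set $N$ of positive integers such that $J:=\{j\mid\langle u_j,p_n\rangle=\gamma_j\}$ is the same for all $n\in N$. Let

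$$M:=\{w\in X\mid\langle u_j,w\rangle=\gamma_j\text{ for all }j\in J\}.$$

For $n\in N$ the other inequalities are strict at $p_n$, so all points of $M$ near $p_n$ lie in $D$. Thus $p_n$ minimizes the distance from $z+na$ over $M$ locally, and by convexity globally. That is, $p_n=P_M(z+na)$.

Projection onto a closed affine subspace is an affine map, so there are constants $\alpha,\delta$ with $h(p_n)=\alpha+n\delta$ for $n\in N$. But (2.1.2) with $d\in D\cap H$ shows that $h(p_n)\to0$. Therefore $\alpha=\delta=0$, which contradicts $h(p_n)<0$. ∎

*Remark.* The scalar equation $h(p_t)=0$ is a familiar computational device; see [2, Theorem 6.27] for a box. The closest work is that of Wu and Ding [15], who treat a polyhedron in $\mathbb R^n$ and one hyperplane. They note that $h(p_t)$ is continuous, monotone, and piecewise affine. They obtain a root from the Karush–Kuhn–Tucker conditions and bound it by Hoffman's lemma. The reduction of $P_D$ to $P_M$ is standard (cf. [1, Fact 2.3] and [7, Theorem 6.3]). That a finite $t$ suffices when $H$ supports a polyhedron in $\mathbb R^n$ is an instance of the perturbation theorem of Mangasarian and Meyer [12]. What we add is that the direct argument above, once iterated, yields all of (II) and (III).

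## 3. MAIN RESULTS

Let $k\in K$. Since $\mathcal R(A^*)$ is finite-dimensional, $(A^{-1}(b)-k)^0=\mathcal N(A)^\perp=\mathcal R(A^*)$. Thus the *strong property CHIP* [7, Definition 2.3] for the pair $\{C,A^{-1}(b)\}$ reads

$$(K-k)^0=(C-k)^0+\mathcal R(A^*)\qquad\text{for all } k\in K .$$

**THEOREM 3.1.** *For $x\in X$ and $y\in Y$,*

$$AP_C(x+A^*y)=b\quad\Longleftrightarrow\quad P_K(x)=P_C(x+A^*y). \tag{3.1.1}$$

*Moreover, $\{C,A^{-1}(b)\}$ has the strong property CHIP if and only if every $x\in X$ admits a $y\in Y$ satisfying these equations.*

*Proof.* By Theorem 1.1(3), $p:=P_C(x+A^*y)$ minimizes $\|c-x\|^2-2\langle y,Ac\rangle$ over $c\in C$. The second term is constant on $K$. So if $Ap=b$, then $p=P_K(x)$. The converse is clear, and (3.1.1) follows.

For $k\in K$, Theorem 1.1(1) gives

$$\begin{aligned}
U_k&:=\{x\mid P_K(x)=k\}=k+(K-k)^0,\\
V_k&:=\{x\mid P_C(x+A^*y)=k\text{ for some }y\}=k+(C-k)^0+\mathcal R(A^*).
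\end{aligned}$$

The strong property CHIP says that $U_k=V_k$ for all $k\in K$. The perturbation property says that $U_k\subset V_k$ for all $k\in K$. These agree, because $V_k\subset U_k$ by (3.1.1). ∎

To iterate Lemma 2.1 we need hypotheses that pass to the successive sections of $C$. Being a polyhedron is one. Here is another.

**DEFINITION 3.2.** A set $D\subset X$ is **two-sided** (with respect to $A$ and $b$) if for each $d\in D$ there are $d'\in D$ and $\rho>0$ such that

$$Ad'-b=-\rho\,(Ad-b). \tag{3.2.1}$$

**THEOREM 3.3.** *If $C$ is a polyhedron or is two-sided, then for each $x\in X$ there is $y\in Y$ such that $P_K(x)=P_C(x+A^*y)$.*

*Proof.* Take a basis $e_1,\dots,e_m$ of $Y$, and put

$$a_i:=A^*e_i,\qquad h_i(z):=\langle e_i,Az-b\rangle=\langle a_i,z\rangle-\langle e_i,b\rangle .$$

Let $D_0:=C$ and $D_i:=D_{i-1}\cap h_i^{-1}(0)$. These closed convex sets decrease to $D_m=K\neq\emptyset$.

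Lemma 2.1 applies to each pair $D_{i-1}$, $h_i$. Indeed, if $C$ is a polyhedron, so is $D_{i-1}$. If $C$ is two-sided and $d\in D_{i-1}$ has $h_i(d)\neq0$, choose $d'\in C$ as in (3.2.1). Then $h_j(d')=-\rho h_j(d)$ for every $j$. Hence $d'\in D_{i-1}$, and $h_i$ has opposite signs at $d$ and $d'$.

Using the lemma for $i=m,m-1,\dots,1$ in turn, we obtain real numbers $t_m,\dots,t_1$ with

$$P_{D_m}(x)=P_{D_{m-1}}(x+t_ma_m)=\cdots=P_{D_0}(x+t_ma_m+\cdots+t_1a_1).$$

Take $y:=\sum_1^m t_ie_i$. ∎

**COROLLARY 3.4.** *If $C$ is a polyhedron or $b\in\operatorname{ri}A(C)$, then every $x\in X$ admits a $y\in Y$ satisfying both equations in (3.1.1), and $\{C,A^{-1}(b)\}$ has the strong property CHIP.*

*Proof.* Suppose that $b\in\operatorname{ri}A(C)$ and $d\in C$. The point $b-\rho(Ad-b)$ lies in the affine hull of $A(C)$, and hence in $A(C)$ for small $\rho>0$. So $C$ is two-sided. Both cases now follow from Theorems 3.3 and 3.1. ∎

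*Remarks.* (1) No $t_i$ has to be readjusted later. It is chosen for the set $D_{i-1}$, in which the first $i-1$ conditions are still enforced exactly. This is why $m$ scalar equations can replace one system in $m$ unknowns.

(2) Proceeding one dimension at a time is an old idea. It underlies the usual proof of the Hahn–Banach theorem and the inductive proofs of Farkas' lemma (see, e.g., [9]). We have not seen it used to prove the theorem of [7].

(3) Cases of Corollary 3.4 that predate [7], in which $C$ is a cone or a translate of one and $b\in\operatorname{int}A(C)$, are in [5, 13].

## 4. THE EXTREMAL SUBSET $C_b$

A convex set $E\subset C$ is *extremal* in $C$ if it contains any two points $u,v\in C$ for which $\lambda u+(1-\lambda)v\in E$ with some $0<\lambda<1$.

**DEFINITION 4.1** [7]. $C_b$ is the intersection of all closed convex extremal subsets of $C$ that contain $K$.

The set $C_b$ is itself closed, convex, and extremal in $C$. Since $K\subset C_b\subset C$, we have $C_b\cap A^{-1}(b)=K$.

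**PROPOSITION 4.2.** *$C_b$ is two-sided.*

*Proof.* The set $A(C)-b$ is convex and contains $0$, so

$$T:=\{\sigma(Ac-b)\mid\sigma>0,\ c\in C\}$$

is a convex cone containing $0$. Hence $T\cap(-T)$ is a subspace of $Y$, and it is closed because $\dim Y<\infty$. It follows that

$$E:=\{c\in C\mid b-Ac\in T\}=\{c\in C\mid Ac-b\in T\cap(-T)\}$$

is closed and convex and contains $K$. It is also extremal in $C$. For if $c=\lambda u+(1-\lambda)v\in E$ with $u,v\in C$ and $0<\lambda<1$, then

$$\lambda(b-Au)=(b-Ac)+(1-\lambda)(Av-b)\in T,$$

so $u\in E$, and likewise $v\in E$. Therefore $C_b\subset E$.

Now let $d\in C_b$. Since $b-Ad\in T$, Eq. (3.2.1) holds for some $d'\in C$ and $\rho>0$. Then $(d'+\rho d)/(1+\rho)\in K\subset C_b$, and extremality gives $d'\in C_b$. ∎

**THEOREM 4.3.** *For each $x\in X$, the equation $AP_{C_b}(x+A^*y)=b$ has a solution $y\in Y$, and every solution satisfies*

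$$P_K(x)=P_{C_b}(x+A^*y).$$

*Proof.* By Proposition 4.2, we may apply Theorem 3.3 and (3.1.1) with $C_b$ in place of $C$. ∎

This completes the proof of (I)–(III).

*Remark.* Passing to $C_b$ is a form of the facial reduction of Borwein and Wolkowicz [4]. Proposition 4.2 adapts the known description of the minimal face at a point as a union of segments through that point (see [8]).

## 5. AN APPLICATION OF THEOREM 3.3

The usual treatment of the polyhedral case starts from Farkas' lemma. Here that lemma follows from the theorem.

**COROLLARY 5.1** (Farkas). *Let $A$ be a real $m\times n$ matrix, and let $c\in\mathbb R^n$ satisfy $\langle c,u\rangle\geqslant0$ whenever $u\geqslant0$ and $Au=0$. Then $A^*y\leqslant c$ for some $y\in\mathbb R^m$.*

*Proof.* Take $C:=\{u\in\mathbb R^n\mid u\geqslant0\}$ and $b:=0$. The hypothesis says that $-c\in K^0$, so $P_K(-c)=0$. By Theorem 3.3, $P_C(A^*y-c)=0$ for some $y$. Since $P_C$ replaces each coordinate by its positive part, $A^*y\leqslant c$. ∎

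## REFERENCES

1. H. H. Bauschke and T. T. Tung, The Güntürk–Thao theorem revisited: polyhedral cones and limiting examples, arXiv:2601.07002, 2026.
2. A. Beck, "First-Order Methods in Optimization," SIAM, Philadelphia, 2017.
3. J. M. Borwein and A. S. Lewis, Partially finite convex programming, Part I: Quasi relative interiors and duality theory, *Math. Programming* **57** (1992), 15–48.
4. J. M. Borwein and H. Wolkowicz, Facial reduction for a cone-convex programming problem, *J. Austral. Math. Soc. Ser. A* **30** (1981), 369–380.
5. C. K. Chui, F. Deutsch, and J. D. Ward, Constrained best approximation in Hilbert space, *Constr. Approx.* **6** (1990), 35–64.
6. F. Deutsch, "Best Approximation in Inner Product Spaces," Springer-Verlag, New York, 2001.
7. F. Deutsch, W. Li, and J. D. Ward, A dual approach to constrained interpolation from a convex subset of Hilbert space, *J. Approx. Theory* **90** (1997), 385–414.
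8. R. Díaz Millán and V. Roshchina, The intrinsic core and minimal faces of convex sets in general vector spaces, arXiv:2107.07730, 2021.
9. D. Gale, "The Theory of Linear Economic Models," McGraw–Hill, New York, 1960.
10. G. Haeser and D. Oliveira dos Santos, A simple proof of existence of Lagrange multipliers, arXiv:2402.05335, 2024.
11. D. Hou, T. Tang, K.-C. Toh, and S. Wang, On the efficient computation of proximal operators of affine-constrained nonconvex functions, arXiv:2602.23626, 2026.
12. O. L. Mangasarian and R. R. Meyer, Nonlinear perturbation of linear programs, *SIAM J. Control Optim.* **17** (1979), 745–752.
13. C. A. Micchelli and F. I. Utreras, Smoothing and interpolation in a convex subset of a Hilbert space, *SIAM J. Sci. Statist. Comput.* **9** (1988), 728–746.
14. R. T. Rockafellar, "Convex Analysis," Princeton Univ. Press, Princeton, NJ, 1970.
15. H. Wu and L. Ding, Efficient projection onto the intersection of structured polyhedra and a hyperplane, arXiv:2612.08427, 2026.
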